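\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{question}{Question}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SRG}{\mathrm{SRG}}
\newcommand{\PSRG}{\mathrm{SRG}_{\mathrm p}}
\newcommand{\HS}{\mathcal{H}_{\mathrm{SRG}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\LARGE \bf On Persistent Scaled Relative Graphs:\\ Converse Results and IQC Equivalences}
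\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separation of scaled relative graphs (SRGs) certifies robust incremental stability, but for a given nonlinear or time-varying nominal system it can be arbitrarily conservative. This paper gives an exact condition. We introduce the \emph{persistent SRG}, formed by the points that truncated increments can approach at arbitrarily many energy scales along one pair of trajectories. The nominal system is any causal, incrementally bounded, continuous-time system. The uncertainty is specified by a bounded SRG region that lies in the closure of its interior and whose closure has no holes. If the region is star-shaped about the origin, or if all loops are well-posed, we prove that the closed-loop incremental gain is uniformly bounded if and only if the persistent SRG is separated from the region. No realizability, time-invariance, fading-memory or smoothness assumption is needed. For differentiable nominal systems, and finite unions or nondegenerate intersections of disks containing the origin, the condition is equivalent to integral quadratic constraints (IQCs) on the linearizations over a bounded number of time intervals.
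\end{abstract}

\section{Introduction}

A robust stability test describes an uncertain component by input--output constraints and asks the nominal system to stay away from the trajectories that these constraints allow. Integral quadratic constraints (IQCs) \cite{MR} do this with quadratic forms, and scaled relative graphs (SRGs) \cite{RHY,CFS,CKFS,CKS} with regions of the complex plane. A converse theorem states that such a test rejects only nominal systems that really fail to be robustly stable.

Converse theorems for one quadratic constraint are given in \cite{KvdS,KK}. For uncertainty described by variants of the SRG, exact conditions are known for matrices \cite{ZZBC} and for certain classes of linear time-invariant (LTI) systems \cite{YCQ}. For norm-bounded uncertainty and nonlinear or time-varying nominal systems, the small-gain condition is known to be unnecessary. Necessity is restored by using the asymptotic gain of a fading-memory system \cite{Shamma}, or a conditional gain \cite{Cond}. These notions carry no phase information.

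The closest work is that of van den Eijnden, Chen and Khong \cite{ECK}. Their general converse theorem \cite[Theorem~6]{ECK} shows that SRG separation is necessary for a uniform closed-loop incremental gain under a \emph{realizability} hypothesis, which postulates a causal uncertainty through a critical increment. They verify it for LTI nominal systems and unions of disks (the disjunctive case), and leave intersections of disks (the conjunctive case) open. They also prove that conjunctive SRG separation is equivalent to an IQC for LTI nominal systems \cite[Theorem~5.B]{ECK}, and raise the problem of relaxing the LTI assumption.

In this paper, we solve the converse problem for \emph{every} causal and incrementally bounded nominal system in continuous time. In this generality the SRG is the wrong set, because it records transient behaviour that causal feedback cannot exploit repeatedly. We replace it by the \emph{persistent SRG}. Our main result, Theorem~\ref{th:main}, states that uniform robust stability is equivalent to separation of the persistent SRG from the uncertainty region. The region must be bounded and lie in the closure of its interior, and its closure must have connected complement. Well-posedness is assumed unless the region is star-shaped about the origin. All bounded regions allowed in \cite[Theorem~6]{ECK} are covered, and no realizability hypothesis remains. The resulting test can improve on SRG separation by an arbitrarily large factor, even for a time-invariant system with two states.

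Our second result, Theorem~\ref{th:iqc}, expresses the condition through IQCs when the nominal system is differentiable and the region is a finite union or nondegenerate intersection of disks containing the origin. The IQCs are imposed on linearizations, as in \cite{WM}, but only piecewise in time. In the conjunctive case the multiplier may depend on the trajectory and on the time interval. Examples show that both dependences are needed, and that \cite[Theorem~5.B]{ECK} becomes false if the LTI assumption is simply deleted.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:srg} introduces the persistent SRG and proves the stability test. Section~\ref{sec:conv} proves the converse. Section~\ref{sec:iqc} contains the IQC equivalences and the examples, and Section~\ref{sec:end} gives conclusions.

\section{Notation and Preliminaries}\label{sec:pre}

The closure, interior and convex hull of a set are denoted by $\cl$, $\inte$ and $\conv$. A \emph{region} is a nonempty bounded set $\cS\subseteq\mathbb C$ that is symmetric about the real axis. It is \emph{star-shaped} if $\tau\cS\subseteq\cl\cS$ for all $\tau\in[0,1]$. We write $\Delta x=x_1-x_2$.

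\subsection{Signal Spaces}
Fix $n\ge1$. Let $\Lt$ be the real Hilbert space of square-integrable signals $[0,\infty)\to\mathbb R^n$, and let $\mathcal L_{2e}$ be its extended space. For an interval $\cI$, let $E_\cI$ be multiplication by its indicator function, and let $\Lt(\cI):=\ran E_\cI$. Put $\Gamma_T:=E_{[0,T]}$ and $\|u\|_T:=\|\Gamma_Tu\|$. The right shift by $T$ is $S_T$.

A \emph{complex structure} on a real Hilbert space is an orthogonal operator $J$ with $J^2=-I$. For $\zeta\in\mathbb C$ we put
$$\zeta_J:=(\re\zeta)I+(\im\zeta)J,$$
so that $\|\zeta_Ju\|=|\zeta|\|u\|$.

\subsection{Systems}
The Lipschitz constant of a map $G:\Lt\to\Lt$ is denoted by $\|G\|_\Delta$. Given $\cT\subseteq[0,\infty)$, we call $G$ \emph{$\cT$-causal} if $\Gamma_TG\Gamma_T=\Gamma_TG$ for all $T\in\cT$, and \emph{causal} if this holds for all $T\ge0$. We call $G$ \emph{$\cT$-invertible} if it is bijective and both $G$ and $G^{-1}$ are Lipschitz and $\cT$-causal. We call $G$ \emph{differentiable} if it has a bounded linear G\^ateaux derivative $G'(u)$ at every $u$.

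Let $\mathcal B_\Delta$ be the set of causal maps $H$ with $H(0)=0$ and $\|H\|_\Delta<\infty$. They extend uniquely to causal maps on $\mathcal L_{2e}$. Throughout, $\cM\subseteq\mathcal B_\Delta$ is a family of nominal systems with
$$\|H\|_\Delta\le g\quad\text{for all }H\in\cM,$$
where $0<g<\infty$. A single system is regarded as a family with one member.

\subsection{Feedback Systems and Stability}
The interconnection $[H_1,H_2]$ is given by
$$u=w-H_2(y),\qquad y=H_1(u).$$
It is \emph{well-posed} if $I+H_2H_1$ has a causal inverse $F_{[H_1,H_2]}$ on $\mathcal L_{2e}$. It is well-posed with $F_{[H_1,H_2]}\in\mathcal B_\Delta$ exactly when $I+H_2H_1$ is $[0,\infty)$-invertible on $\Lt$.

\begin{definition}
The family $\cM$ is \emph{uniformly robustly stable} against $\mathcal H\subseteq\mathcal B_\Delta$ if all loops $[H_1,H_2]$ with $H_1\in\cM$ and $H_2\in\mathcal H$ are well-posed, $F_{[H_1,H_2]}\in\mathcal B_\Delta$, and
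$$\sup_{H_1\in\cM,\;H_2\in\mathcal H}\|F_{[H_1,H_2]}\|_\Delta<\infty.$$
\end{definition}

The next lemma is a version of the homotopy argument in \cite{CKFS} and of Hadamard's global inversion argument.

\begin{lemma}\label{lem:hom}
a) Let $G$ be $\cT$-invertible with $\|G^{-1}\|_\Delta\le\gamma$. Let $\tilde G$ be $\cT$-causal with $\|\tilde G-G\|_\Delta\le1/(2\gamma)$. Then $\tilde G$ is $\cT$-invertible and $\|\tilde G^{-1}\|_\Delta\le2\gamma$.

b) Let $G_\tau$, $\tau\in[0,1]$, be $\cT$-causal Lipschitz maps that depend continuously on $\tau$ in $\|\cdot\|_\Delta$, and let $G_0$ be $\cT$-invertible. Suppose that either
\begin{itemize}
\item $\|\Delta u\|\le\gamma\|G_\tau u_1-G_\tau u_2\|$ for all $\tau,u_1,u_2$; or
\item each $G_\tau$ is differentiable and $\|x\|\le\gamma\|G_\tau'(u)x\|$ for all $\tau,u,x$.
\end{itemize}
Then $G_1$ is $\cT$-invertible and $\|G_1^{-1}\|_\Delta\le\gamma$.
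\end{lemma}

\begin{proof}
a) The equation $\tilde Gu=w$ says that $u$ is a fixed point of the $\frac12$-contraction $u\mapsto G^{-1}(w-(\tilde G-G)u)$. This gives bijectivity and the bound. The iterates starting from $0$ are $\cT$-causal functions of $w$, hence so is their limit.

b) Whenever $G_\tau$ is $\cT$-invertible, we have $\|G_\tau^{-1}\|_\Delta\le\gamma$. This is immediate in the first case. In the second, the Lipschitz curve $u(s)=G_\tau^{-1}(w_2+s\Delta w)$ satisfies $G_\tau'(u(s))u'(s)=\Delta w$ almost everywhere; the chain rule applies because $G_\tau$ is Lipschitz. Integrating $\|u'(s)\|\le\gamma\|\Delta w\|$ gives the bound. Finitely many applications of a) now lead from $\tau=0$ to $\tau=1$.
\end{proof}

\section{SRGs and Persistent SRGs}\label{sec:srg}
We first collect the facts about SRGs that we need, and then define the persistent SRG.

\subsection{Scaled Relative Graphs}
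For $u\neq0$, let $y^\perp$ be the component of $y$ orthogonal to $u$, and put
$$z(u,y):=\frac{\langle u,y\rangle}{\|u\|^2}+j\frac{\|y^\perp\|}{\|u\|}.$$
The modulus of this number is $\|y\|/\|u\|$, and its argument is the angle between $u$ and $y$. Directly from the definition,
\begin{gather}
|z(u,y)-z(u,\tilde y)|\le\|y-\tilde y\|/\|u\|,\label{eq:z1}\\
z(u,\zeta_Ju)\in\{\zeta,\bar\zeta\}.\label{eq:z2}
\end{gather}
Conversely, in infinite dimensions there is always a complex structure $J$ with $y=z(u,y)_Ju$: use a quarter turn in a plane containing $u$ and $y$, and any complex structure on its orthogonal complement. For $u,y\ne0$ we have $z(y,-u)=-1/z(u,y)$, so \eqref{eq:z1} gives
\begin{equation}\label{eq:z3}
\|u+v\|\ge|1+z(u,y)z(y,v)|\,\|u\|\quad\text{for all }v.
\end{equation}

The set $\SRG(H)$ consists of the points $z(\Delta u,\Delta y)$, where $y_i=Hu_i$ and $\Delta u\ne0$, and their conjugates. We allow $\Delta y=0$, which contributes the origin. For a region $\cS$, let
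$$\HS(\cS):=\{H\in\mathcal B_\Delta\mid\SRG(H)\subseteq\cS\}.$$
A bounded set $\mathcal Z\subseteq\mathbb C$ is \emph{separated} from $\cS$ if
\begin{equation}\label{eq:sep}
\inf\{|1+z\zeta|\mid z\in\mathcal Z,\ \zeta\in\cS\}>0.
\end{equation}
Both sets being bounded, for $\mathcal Z=\SRG(H_1)$ this is the usual condition $\dist(\SRG(-H_1)^{-1},\cS)>0$.

Truncated increments generate the hard SRG of \cite{CKS}. We need the following comparison; see \cite{CKS,BKAD} for related ones.

\begin{lemma}\label{lem:hard}
Let $\cS$ be a closed region with connected complement, and let $H\in\HS(\cS)$. If $y_i=Hu_i$ and $\|\Delta u\|_T>0$, then $z(\Gamma_T\Delta u,\Gamma_T\Delta y)\in\cS$.
\end{lemma}

\begin{proof}
Suppose that this point $z$ is outside $\cS$. Choose a complex structure $J$ commuting with $\Gamma_T$ such that $\Gamma_T\Delta y=z_J\Gamma_T\Delta u$. Join a real number larger than $2\|H\|_\Delta$ to $z$ by a path $z(\tau)$ in $\mathbb C\setminus\cS$, and put $G_\tau=z(\tau)_J-H$. By \eqref{eq:z1} and \eqref{eq:z2}, $G_\tau$ multiplies distances by at least $\min_\tau\dist(z(\tau),\cS)>0$. Lemma~\ref{lem:hom} shows that $G_0$, and then $G_1$, is $\{T\}$-invertible. But $\Gamma_TG_1u_1=\Gamma_TG_1u_2$, so $\Gamma_T\Delta u=0$, a contradiction.
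\end{proof}

\subsection{Persistent Scaled Relative Graphs}

\begin{definition}[Persistent SRG]\label{def:p}
A \emph{chain of length $N$} of a system $H$ consists of inputs $u_1,u_2\in\Lt$ and times $0<T_1<\dots<T_N$ such that $\|\Delta u\|_{T_1}>0$ and
$$\|\Delta u\|_{T_{k+1}}\ge2\|\Delta u\|_{T_k},\qquad 1\le k<N.$$
Its \emph{points} are $z(\Gamma_{T_k}\Delta u,\Gamma_{T_k}\Delta y)$, where $y_i=Hu_i$. A number $z$ is \emph{persistent} for $\cM$ if, for every $N$ and $\epsilon>0$, some $H\in\cM$ has a chain of length $N$ with all its points within $\epsilon$ of $z$. The persistent numbers and their conjugates form the \emph{persistent SRG}, denoted by $\PSRG(\cM)$.
\end{definition}

The definition involves only open-loop trajectories. The set $\PSRG(\cM)$ is closed and, by causality, lies in $\{|z|\le g\}$.

\begin{lemma}\label{lem:comp}
If a closed set $\mathcal K\subseteq\mathbb C$ is disjoint from $\PSRG(\cM)$, then there is an $N$ such that no system in $\cM$ has a chain of length $N$ with all its points in $\mathcal K$.
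\end{lemma}

\begin{proof}
Cover $\mathcal K\cap\{|z|\le g\}$ by finitely many open disks, the $i$th of which contains no chain of some length $N_i$. A subsequence of a chain is a chain. By the pigeonhole principle, $N=1+\sum_iN_i$ works.
\end{proof}

We use the following hypothesis to deal with well-posedness.

\medskip\noindent\textbf{(W)} Either $\cS$ is star-shaped, or $[H_1,H_2]$ is well-posed for all $H_1\in\cM$ and $H_2\in\HS(\cS)$.

\begin{theorem}\label{th:suff}
Let $\cS$ be a region such that $\mathbb C\setminus\cl\cS$ is connected, and assume \textup{(W)}. If $\PSRG(\cM)$ is separated from $\cS$, then $\cM$ is uniformly robustly stable against $\HS(\cS)$.
\end{theorem}

\begin{proof}
Choose $\epsilon\in(0,1)$ such that
$$\mathcal K=\Big\{z\Bigm|\min_{\zeta\in\cl\cS}|1+z\zeta|\le\epsilon\Big\}$$
is disjoint from $\PSRG(\cM)$, and take $N$ from Lemma~\ref{lem:comp}. Let $H_1\in\cM$ and $H_2\in\HS(\cl\cS)$. For $u_1,u_2\in\Lt$, put $y_i=H_1u_i$, $v_i=H_2y_i$ and $w_i=u_i+v_i$. We claim that
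\begin{equation}\label{eq:apriori}
\|\Delta u\|_T\le2^N\epsilon^{-1}\|\Delta w\|_T\quad\text{for all }T.
\end{equation}

Suppose this fails at $T$. By continuity there are times $T_k\le T$ with $\|\Delta u\|_{T_k}=2^{k-N}\|\Delta u\|_T$, $k=1,\dots,N$. They form a chain, and
$$\|\Delta w\|_{T_k}\le\|\Delta w\|_T\le\epsilon\|\Delta u\|_{T_k}.$$
If $\Gamma_{T_k}\Delta y$ were zero, causality would give $\Gamma_{T_k}\Delta w=\Gamma_{T_k}\Delta u$, contrary to $\epsilon<1$. Hence $z(\Gamma_{T_k}\Delta y,\Gamma_{T_k}\Delta v)$ is defined, and it lies in $\cl\cS$ by Lemma~\ref{lem:hard}. By \eqref{eq:z3}, every point of the chain lies in $\mathcal K$. This contradiction proves \eqref{eq:apriori}.

By causality, \eqref{eq:apriori} also holds on $\mathcal L_{2e}$, which settles the case of well-posed loops. If $\cS$ is star-shaped, then \eqref{eq:apriori} holds with $\tau H_2$ in place of $H_2$, and we apply Lemma~\ref{lem:hom}b) to $I+\tau H_2H_1$.
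\end{proof}

\section{Converse Theorems}\label{sec:conv}
The main result answers the following question.

\begin{question}
Does every persistent point that violates separation lead to arbitrarily large closed-loop gains?
\end{question}

There are two difficulties. First, the natural uncertainty $\zeta_J$ need not be causal. Second, the increments in a chain have very different sizes, and nonlinearity prevents us from rescaling them. The next two subsections treat these difficulties in turn.

\subsection{Almost Memoryless Complex Structures}
For a bounded linear operator $X$ between signal spaces, put
$$\nu(X):=\sup_T\|X\Gamma_T-\Gamma_TX\|.$$
Then $\nu(X^*)=\nu(X)$ and $\nu(XY)\le\nu(X)\|Y\|+\|X\|\nu(Y)$. For skew-adjoint $Z$, the latter inequality applied to $(e^{Z/k})^k$, with $k\to\infty$, gives $\nu(e^Z)\le\nu(Z)$.

Arveson's distance formula \cite{Arv75} states that
\begin{equation}\label{eq:arv}
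\inf_K\|X-K\|=\sup_T\|\Gamma_TX(I-\Gamma_T)\|,
\end{equation}
where $K$ ranges over the causal bounded linear operators. The real case follows from the complex one by taking the real part of $K$. The right-hand side is at most $\nu(X)$.

Let $\mathcal X$ be the space of real scalar square-integrable functions on $[0,1]$. For $p\ge0$, let $\mathsf A_p$ be the projection on $\mathcal X$ that averages over the dyadic intervals of length $2^{-p}$.

\begin{lemma}\label{lem:dy}
For every finitely supported real sequence $(c_p)$,
$$\nu\Big(\sum_pc_p\mathsf A_p\Big)\le\Big(\sum_pc_p^2\Big)^{1/2}.$$
\end{lemma}

\begin{proof}
The sum is self-adjoint, so its commutator with $\Gamma_T$ has the same norm as $\sum_pc_pX_p$, where $X_p=\Gamma_T\mathsf A_p(I-\Gamma_T)$. The kernel of $X_p$ is $2^p$ times the indicator of a rectangle. Its sides are the parts to the left and right of $T$ of the dyadic interval containing $T$. These rectangles are nested, and the $p$th has area at most $4^{-p}/4$. Thus the Hilbert--Schmidt inner product of $X_p$ and $X_q$ lies in $[0,2^{-|p-q|}/4]$. The Gram matrix has row sums at most $3/4$, and the bound follows.
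\end{proof}

The next lemma is trivial for even $n$. For odd $n$ it is a real form of a consequence of Andersen's theorem on continuous nests \cite{And,Dav}. We give a direct proof, using Voiculescu's absorption argument and quasicentral partitions of unity in the manner of \cite{Arv77}.

\begin{lemma}\label{lem:J0}
Given $\kappa>0$ and times $T_1,\dots,T_N$, there is a complex structure $J_0$ on $\Lt$ that commutes with every $\Gamma_{T_k}$ and satisfies $\nu(J_0)\le\kappa$.
\end{lemma}

\begin{proof}
Cut $[0,\infty)$ into bounded intervals, with cuts at all $T_k$. By taking a direct sum over intervals and channels and rescaling time, it suffices to construct $J_0$ on $\mathcal X$.

The projections $\mathsf D_p=\mathsf A_p-\mathsf A_{p-1}$, with $\mathsf A_{-1}=0$, are mutually orthogonal and sum to $I$. For $k\ge1$, let $\varrho_k$ be multiplication by the function that alternates between $1$ and $-1$ on the dyadic intervals of length $2^{-k}$. It is orthogonal, commutes with all $\Gamma_T$, and maps $\ran\mathsf A_{k-1}$ into $\ran\mathsf D_k$.

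Given $\delta>0$, choose integers $0=p_0<p_1<\cdots$ whose gaps $\ell_i=p_{i+1}-p_i$ satisfy $\pi\sum_i\ell_i^{-1/2}\le\delta$. For $p_i\le p\le p_{i+1}$, put
$$c_i(p)=\cos\frac{\pi(p-p_i)}{2\ell_i},\quad c_{i+1}(p)=\sin\frac{\pi(p-p_i)}{2\ell_i},$$
and let all other $c_{i'}(p)$ vanish. The operators
$$C_i=\sum_pc_i(p)\mathsf D_p=\sum_p\big(c_i(p)-c_i(p+1)\big)\mathsf A_p$$
satisfy $\sum_iC_i^2=I$. Lemma~\ref{lem:dy} gives $\sum_i\nu(C_i)\le\delta$. For distinct integers $k_i>p_{i+1}$, the terms of $\sum_i\varrho_{k_i}C_i$ map into the orthogonal spaces $\ran\mathsf D_{k_i}$. The sum therefore converges strongly to an isometry with $\nu\le\delta$.

Carry this out for $\delta=2^{-l}\kappa/10$, $l=1,2,\dots$, drawing the $k_i$ from disjoint infinite sets for different $l$. The resulting isometries have orthogonal ranges. Together they form an isometry $V$ from $\mathcal Y=\bigoplus_{l\ge1}\mathcal X$ into $\mathcal X$ with $\nu(V)\le\kappa/10$, where truncations act coordinatewise on $\mathcal Y$.

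Let $\Sigma_1,\Sigma_2:\mathcal Y\to\mathcal Y$ extract the odd and the even coordinates. Define $U:\mathcal X\to\mathcal X\oplus\mathcal Y$ by
$$Ux=\big(x+V(\Sigma_1-I)V^*x,\ \Sigma_2V^*x\big).$$
It sends $x_0+V\xi$, with $x_0\perp\ran V$, to $(x_0+V\Sigma_1\xi,\Sigma_2\xi)$. Hence it is a surjective isometry, and $\nu(U)\le5\nu(V)$. Pairing the countably many coordinates of $\mathcal X\oplus\mathcal Y$ gives a complex structure $J'$ with $\nu(J')=0$. Take $J_0=U^*J'U$.
\end{proof}

Once $J_0$ is fixed, we regard $\Lt$ as a complex Hilbert space with
\begin{equation}\label{eq:cplx}
jx:=J_0x,\qquad(x\,|\,y):=\langle x,y\rangle+j\langle x,J_0y\rangle.
\end{equation}
This inner product is linear in $x$ and induces the original norm. On $\mathbb C^2$ we use the standard inner product and the real-linear isometry $Q(a,b):=(-\bar b,\bar a)$. It satisfies
\begin{equation}\label{eq:Q}
Q^2=-I,\qquad Qj=-jQ,\qquad(Qx\,|\,x)=0.
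\end{equation}

The next lemma reverses $J_0$ along a signal spread over many intervals, with only a small increase in $\nu$.

\begin{lemma}\label{lem:flip}
Let $m=2^q$ with $q\ge1$, and let $\cI_1,\dots,\cI_m$ be disjoint intervals in increasing order with each $\Lt(\cI_l)$ invariant under $J_0$. Let $x_l,x_l'\in\Lt(\cI_l)$ be orthonormal for \eqref{eq:cplx}, and let $\hat W$ be the complex span of these $2m$ vectors. There is a complex structure $J$ such that $J=J_0$ on $\hat W^\perp$, $J=-J_0$ on the complex line through $\sum_lx_l$, and
$$\nu(J)\le\nu(J_0)+7\pi/\sqrt q.$$
\end{lemma}

\begin{proof}
Identify $\mathbb R^m$ with $\ran\mathsf A_q$, the basis vector $e_l$ being the normalized indicator of the $l$th dyadic interval. Let $B$ be the restriction of $q^{-1}\sum_{p<q}\mathsf A_p$. It is symmetric and fixes $\mathbf 1=\sum_le_l$. Moreover,
$$\|Be_l\|\le q^{-1}\sum_{p<q}2^{(p-q)/2}\le3/q.$$
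Use the given vectors to identify $\hat W$ with $\mathbb R^m\otimes\mathbb C^2$. Put $Z=B\otimes Q$ on $\hat W$ and $Z=0$ on $\hat W^\perp$. As a real operator, $Z$ is skew-adjoint and anticommutes with $J_0$. Hence $J=J_0e^{\pi Z}$ is a complex structure. It equals $J_0$ on $\hat W^\perp$. Since $e^{\pi Q}=-I$, it equals $-J_0$ on $\mathbf 1\otimes\mathbb C^2$.

If $T$ is interior to no $\cI_l$, then $\Gamma_T$ leaves $\hat W$ and $\hat W^\perp$ invariant, and acts on $\hat W$ by truncating the coordinates of $\mathbb R^m$. Lemma~\ref{lem:dy} gives $\|Z\Gamma_T-\Gamma_TZ\|\le q^{-1/2}$. Moving $T$ from the left endpoint of $\cI_l$ into $\cI_l$ changes the commutator by at most $2\|ZE_{\cI_l}\|=2\|Be_l\|\le6/q$. Thus $\nu(Z)\le7/\sqrt q$, and $\nu(J)\le\nu(J_0)+\pi\nu(Z)$.
\end{proof}

\subsection{From Increments to Derivatives}
We next turn one finite increment into a statement about derivatives on a set of positive measure. The proof uses inversion on shrinking balls, in the spirit of \cite{John}. Derivatives and measure refer to $\mathbb C^2=\mathbb R^4$.

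\begin{lemma}\label{lem:loc}
Given $L\ge1$ and $\eta\in(0,1]$, there is $R\ge1$ with the following property. Let $h:\mathbb C^2\to\mathbb C^2$ be $L$-Lipschitz, and suppose that
$$\|h(d)-h(0)-d\|<\eta\|d\|.$$
Then, on a set of points $s$ of positive measure in $\{\|s\|<R\|d\|\}$, the derivative $h'(s)$ exists and
\begin{equation}\label{eq:num}
\min_{\|x\|=1}|(h'(s)x\,|\,x)-1|\le(L+3)\eta.
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=\eta/(2+2L)$, $p=\lceil\pi L/\eta\rceil$ and $R=2\lambda^{-p}$. Let $B_\rho$ be the open ball of radius $\rho$ about $0$. Suppose that the conclusion fails. For $\theta\in[0,\pi]$, define
\begin{align*}
M_\theta&=\tfrac12\big((1-\cos\theta)I+(\sin\theta)Q\big),\\
f_\theta(s)&=s-M_\theta(h(s)-h(0)).
\end{align*}
Then $M_0=0$ and $M_\pi=I$. By \eqref{eq:Q}, we have $\|M_\theta\|\le1$, $\|M_\theta-M_{\theta'}\|\le|\theta-\theta'|/2$, and $(b\,|\,M_\theta b)=\|M_\theta b\|^2$ for all $b$.

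If a unit vector $x$ satisfies $\|f_\theta'(s)x\|<\eta$, then $b=h'(s)x$ satisfies $\|x-M_\theta b\|<\eta$. Therefore
$$|(b\,|\,x)-1|\le L\eta+\big|\|M_\theta b\|^2-1\big|\le(L+3)\eta.$$
Consequently, for almost every $s\in B_{R\|d\|}$,
\begin{equation}\label{eq:low}
\|f_\theta'(s)x\|\ge\eta\|x\|\quad\text{for all }\theta,x.
\end{equation}

Call $(\theta,\rho)$, with $\rho\le R\|d\|$, \emph{good} if $f_\theta$ multiplies distances in $B_\rho$ by at least $\eta$. We claim that if $(\theta,\rho)$ is good and $|\theta'-\theta|\le\eta/L$, then $(\theta',\lambda\rho)$ is good.

Indeed, $f=f_{\theta'}$ multiplies distances in $\cl B_\rho$ by at least $\eta/2$, and $f(0)=0$. By invariance of domain, $f(B_\rho)$ is open. Its boundary lies in $f(\partial B_\rho)$, which misses $B_{\eta\rho/2}$. Hence $f(B_\rho)\supseteq B_{\eta\rho/2}$, and the inverse of $f|_{B_\rho}$ is Lipschitz on that ball. Since $f$ maps null sets to null sets, \eqref{eq:low} bounds the derivative of the inverse by $1/\eta$ almost everywhere. The ball is convex, so the inverse is $1/\eta$-Lipschitz on it. Finally, $f$ is $(1+L)$-Lipschitz and thus maps $B_{\lambda\rho}$ into $B_{\eta\rho/2}$. This proves the claim.

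The pair $(0,R\|d\|)$ is good. After $p$ steps, $(\pi,2\|d\|)$ is good. Then $\|f_\pi(d)\|\ge\eta\|d\|$, contrary to the hypothesis.
\end{proof}

\subsection{General Converse Result}

\begin{definition}[Admissible region]
A region $\cS$ is \emph{admissible} if $\cS\subseteq\cl(\inte\cS)$ and $\mathbb C\setminus\cl\cS$ is connected.
\end{definition}

\begin{theorem}\label{th:main}
Let $\cM\subseteq\mathcal B_\Delta$ have uniformly bounded incremental gains, let $\cS$ be an admissible region, and assume \textup{(W)}. The following statements are equivalent:
\begin{enumerate}
\item $\cM$ is uniformly robustly stable against $\HS(\cS)$.
\item $\cM$ is uniformly robustly stable against the linear, possibly time-varying, members of $\HS(\cS)$.
\item $\PSRG(\cM)$ is separated from $\cS$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:suff} gives 3)$\implies$1), and 1)$\implies$2) is trivial. Suppose that 2) holds with gain bound $\gamma$ and that 3) fails. By compactness and symmetry, there are a persistent number $z$ and $\zeta\in\cl\cS$ with $1+z\zeta=0$. Put $\beta=\im\zeta\ge0$.

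\emph{Step 1: Loops with almost memoryless uncertainty.} Choose $\zeta'\in\inte\cS$ within $1/(4\gamma g)$ of $\zeta$. Choose $0<\delta\le1/(4\gamma g)$ such that the disk of radius $\delta$ about $\zeta'$ lies in $\cS$, and then $\kappa>0$ with $\kappa|\zeta'|<\delta$.

Let $J$ be any complex structure with $\nu(J)\le\kappa$. By \eqref{eq:arv}, there is a causal linear $K$ with $\|K-\zeta'_J\|<\delta$. By \eqref{eq:z1} and \eqref{eq:z2}, $K\in\HS(\cS)$. Also $\|K-\zeta_J\|\le1/(2\gamma g)$. For every $H_1\in\cM$, statement 2) and Lemma~\ref{lem:hom}a) show that
\begin{equation}\label{eq:GJ}
G_J:=I+\zeta_JH_1\quad\text{satisfies}\quad\|G_J^{-1}\|_\Delta\le2\gamma,
\end{equation}
and that $G_J$ is $\cT$-invertible for $\cT=\{T\mid J\Gamma_T=\Gamma_TJ\}$.

We now fix constants. Put
$$L=1+4\beta g\gamma,\qquad C=2\gamma(1+|\zeta|g).$$
Choose $\eta\in(0,1]$ and integers $q$, $m=2^q$ and $N$ such that
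\begin{equation}\label{eq:const}
\begin{gathered}
C(L+4)\eta<1,\qquad7\pi/\sqrt q\le\kappa/2,\\
N\ge m(1+L^2m^2/\eta^2).
\end{gathered}
\end{equation}
Take $R$ from Lemma~\ref{lem:loc}. Below, $\epsilon>0$ is small, and the constants in $O(\epsilon)$ depend only on $\gamma,g,\zeta$ and $R$.

\emph{Step 2: A finite-dimensional triangular map.} By passing to a subsequence of a long chain, we find $H_1\in\cM$ and a chain of length $N$ whose points are within $\epsilon$ of $z$ and which satisfies
$$\|\Delta u\|_{T_{k-1}}\le\epsilon\|\Delta u\|_{T_k},\qquad k=1,\dots,N,$$
where $T_0=0$. Let $\cI_k=(T_{k-1},T_k]$ and $E_k=E_{\cI_k}$. By Lemma~\ref{lem:J0}, choose $J_0$ commuting with all $\Gamma_{T_k}$, with $\nu(J_0)\le\kappa/2$. From now on, spans and orthogonality refer to \eqref{eq:cplx}. Put
$$\Psi=2\beta J_0H_1G_{J_0}^{-1},\quad v_i=G_{J_0}u_i,\quad d_k=E_k\Delta v.$$
The map $\Psi$ is $L$-Lipschitz and $\{T_1,\dots,T_N\}$-causal. We have $v_i=u_i+\zeta y_i$ and $\Delta\Psi:=\Psi v_1-\Psi v_2=2j\beta\Delta y$.

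Step 1 gives $\|\Delta v\|_{T_k}\ge\|\Delta u\|_{T_k}/(2\gamma)$, whereas $\|\Delta v\|_{T_{k-1}}\le(1+|\zeta|g)\epsilon\|\Delta u\|_{T_k}$. For small $\epsilon$ it follows that
\begin{equation}\label{eq:scale}
\|\Delta u\|_{T_k}\le4\gamma\|d_k\|,\quad\|\Delta v\|_{T_{k-1}}=O(\epsilon)\|d_k\|.
\end{equation}

For all $a,b\in\Lt$, expansion gives
\begin{equation}\label{eq:key}
(a+\bar\zeta b\,|\,a+\zeta b)=\|a\|^2+2\bar\zeta\langle a,b\rangle+\bar\zeta^2\|b\|^2.
\end{equation}
If $a\ne0$ and $z'=z(a,b)$, the right-hand side has modulus $\|a\|^2|1+\bar\zeta z'||1+\zeta z'|$, and $|1+\zeta z'|=|\zeta||z'-z|$. Thus it is $O(\epsilon)\|\Delta u\|_{T_k}^2$ for the increments truncated at $T_k$. It is also additive over disjoint time intervals. Subtracting the values for $T_k$ and $T_{k-1}$, we may apply \eqref{eq:key} with $a=E_k\Delta u$ and $b=E_k\Delta y$. Here $a+\zeta b=d_k$ and $a+\bar\zeta b=d_k-E_k\Delta\Psi$, so
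$$|(d_k-\Delta\Psi\,|\,d_k)|=O(\epsilon)\|d_k\|^2.$$

Let $W_k\cong\mathbb C^2$ be spanned by $d_k$ and a unit vector in $\Lt(\cI_k)$ orthogonal to both $d_k$ and $\Delta\Psi$. Its orthogonal projection $P_k$ satisfies
\begin{equation}\label{eq:Pk}
\|P_k\Delta\Psi-d_k\|=O(\epsilon)\|d_k\|.
\end{equation}
For $s=s_1+\dots+s_N$ in $W=\bigoplus_kW_k$, causality allows us to write
$$P_k\Psi(v_2+s)=h_k(s_{<k},s_k),\quad s_{<k}=s_1+\dots+s_{k-1}.$$
In particular, $P_k\Delta\Psi=h_k(d_{<k},d_k)-h_k(0,0)$. If $\|s_i\|<R\|d_i\|$ for all $i<k$, then $s_{<k}$ and $d_{<k}$ have norms at most $R\|\Delta v\|_{T_{k-1}}$. By \eqref{eq:scale}, \eqref{eq:Pk} and the Lipschitz bound, a sufficiently small choice of $\epsilon$ ensures that
\begin{equation}\label{eq:fibre}
\|h_k(s_{<k},d_k)-h_k(s_{<k},0)-d_k\|<\eta\|d_k\|
\end{equation}
for all $k$ and all such $s_{<k}$.

\emph{Step 3: One derivative for all intervals.} By \eqref{eq:fibre}, Lemma~\ref{lem:loc} applies to $h_k(s_{<k},\cdot)$ for every such $s_{<k}$. It gives a set of $s_k$ of positive measure, with $\|s_k\|<R\|d_k\|$, on which the partial derivative exists and satisfies \eqref{eq:num}. These are Borel conditions on $s$. By Tonelli's theorem and induction on $k$, the points $s\in W$ satisfying all $N$ conditions form a set of positive measure.

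A Lipschitz map from a finite-dimensional space into a Hilbert space is differentiable almost everywhere \cite[Ch.~6]{BL}. We can therefore choose a point $s^\circ$ in this set at which $s\mapsto\Psi(v_2+s)$ has a real-linear derivative $A:W\to\Lt$. Then $\|A\|\le L$, and there are unit vectors $x_k\in W_k$ with
$$|(Ax_k\,|\,x_k)-1|\le(L+3)\eta.$$

By causality, $(Ax_k\,|\,x_l)=0$ for $l<k$. By Bessel's inequality, for each $k$ at most $L^2m^2/\eta^2$ indices $l$ satisfy $|(Ax_k\,|\,x_l)|>\eta/m$. Repeatedly select the smallest remaining index and discard the later indices with this property. By \eqref{eq:const}, we can select $m$ indices. Relabel them $1,\dots,m$, so that $|(Ax_k\,|\,x_l)|\le\eta/m$ for $k\ne l$. The unit vector $x=m^{-1/2}\sum_{l=1}^mx_l$ satisfies
\begin{equation}\label{eq:coord}
|(Ax-x\,|\,x_l)|\le(L+4)\eta/\sqrt m,\qquad1\le l\le m.
\end{equation}

\emph{Step 4: Contradiction.} Choose unit vectors $x_l'\in\Lt(\cI_l)$ orthogonal to $x_l$ and $Ax$. Let $\hat W$ and $J$ be as in Lemma~\ref{lem:flip}. Then $\nu(J)\le\kappa$ by \eqref{eq:const}. The operator $M=\frac12(I+JJ_0)$ has norm at most $1$, vanishes on $\hat W^\perp$, and fixes $x$. By \eqref{eq:coord}, the projection of $Ax-x$ onto $\hat W$ has norm at most $(L+4)\eta$. Hence
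$$\|x-MAx\|=\|M(x-Ax)\|\le(L+4)\eta.$$
On the other hand,
$$G_JG_{J_0}^{-1}=I+\beta(J-J_0)H_1G_{J_0}^{-1}=I-M\Psi.$$
By \eqref{eq:GJ}, this map has a $C$-Lipschitz inverse. Differentiating at $v_2+s^\circ$ in the direction $x$ yields
$$1\le C\|x-MAx\|\le C(L+4)\eta,$$
which contradicts \eqref{eq:const}.
\end{proof}

Three comments clarify the scope of Theorem~\ref{th:main}.
\begin{enumerate}
\item A region that is star-shaped with respect to an open disk, as required in \cite[Theorem~6]{ECK}, is admissible. Indeed, each of its points is approached through an open cone inside it, and each point outside its closure escapes to infinity along a ray. That theorem also assumes well-posedness, so (W) holds. Its realizability hypothesis is not needed here.
\item Linear time-varying uncertainties decide robustness against the whole nonlinear class, even if the nominal system is not smooth.
\item The condition $\cS\subseteq\cl(\inte\cS)$ cannot be omitted. Let $n=1$ and $\cS=j[-1,1]$. Every $H_2\in\HS(\cS)$ satisfies $\langle H_2u,v\rangle=-\langle u,H_2v\rangle$, so it is linear and skew-adjoint. Being causal, it commutes with all truncations and is multiplication by a real function. Thus $H_2=0$, and every nominal system is robustly stable. Yet $j$ is persistent for the unit delay: use inputs supported on $\bigcup_k[2k,2k+1]$ and truncate at even times.
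\end{enumerate}

\begin{corollary}[Converse incremental small-gain]
Let $H_1\in\mathcal B_\Delta$ and $r>0$. Then $H_1$ is uniformly robustly stable against $\{H_2\in\mathcal B_\Delta\mid\|H_2\|_\Delta\le r\}$ if and only if $\PSRG(H_1)\subseteq\{|z|<1/r\}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $\cS=\{|\zeta|\le r\}$.
\end{proof}

\section{IQC and SRG Equivalences}\label{sec:iqc}
We now translate the exact condition into quadratic constraints. Let $\mathbf\Pi$ be a finite nonempty family of matrices
\begin{equation}\label{eq:Pi}
\Pi=\begin{bmatrix}r^2-c^2&c\\c&-1\end{bmatrix},\quad c\in\mathbb R,\ r>0,\ r\ge|c|.
\end{equation}
Let $\cS^\cup$ and $\cS^\cap$ be the union and the intersection of the disks $\{|\zeta-c|\le r\}$. By \cite[Lemma~1]{ECK}, $\HS(\cS^\cup)$ and $\HS(\cS^\cap)$ consist of the systems whose increments each satisfy, respectively, at least one and all of the IQCs with multipliers $\Pi\otimes I$.

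Both regions are closed and star-shaped, and $\cS^\cup$ is admissible. So is $\cS^\cap$ unless it equals $\{0\}$, since it is convex and the midpoint of two of its points is interior to every disk.

The quadratic form imposed on the nominal system is
$$\sigma_\Pi(x,y):=\int_0^\infty\begin{bmatrix}-y\\x\end{bmatrix}^\top(\Pi\otimes I)\begin{bmatrix}-y\\x\end{bmatrix}dt.$$
For $x\ne0$ it equals $\|x\|^2\varphi_\Pi(z(x,y))$, where
$$\varphi_\Pi(z):=\Pi_{11}|z|^2-2\Pi_{12}\re z-1.$$
Put $\varphi=\max_{\Pi\in\mathbf\Pi}\varphi_\Pi$ if $\cS=\cS^\cup$, and $\varphi=\min_{\Pi\in\mathbf\Pi}\varphi_\Pi$ if $\cS=\cS^\cap$. In both cases, $\varphi(z)\ge0$ exactly when $z\ne0$ and $-1/z\in\cS$. Therefore, for a bounded set $\mathcal Z$,
\begin{equation}\label{eq:phi}
\mathcal Z\text{ is separated from }\cS\iff\sup_{\mathcal Z}\varphi<0.
\end{equation}

\subsection{Separation Equivalence}
The next result tests compressions to the intervals of a finite partition, an idea familiar from Ringrose's description of the radical of a nest algebra \cite{Ring}.

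\begin{theorem}\label{th:iqc}
Let $H_1\in\mathcal B_\Delta$ be differentiable, let $\mathbf\Pi$ be as in \eqref{eq:Pi}, and let $\cS=\cS^\cup$ or $\cS=\cS^\cap\ne\{0\}$. The following statements are equivalent:
\begin{enumerate}
\item $H_1$ is uniformly robustly stable against $\HS(\cS)$.
\item $\PSRG(H_1)$ is separated from $\cS$.
\item There are $N$ and $\epsilon>0$ such that, for every $u\in\Lt$, the time axis can be partitioned into at most $N$ intervals $\cI$, on each of which
\begin{equation}\label{eq:iqc}
\sigma_\Pi(x,E_\cI H_1'(u)x)\le-\epsilon\|x\|^2\quad\forall x\in\Lt(\cI).
\end{equation}
For $\cS^\cup$, this is required for every $\Pi\in\mathbf\Pi$. For $\cS^\cap$, it is required for some $\Pi\in\conv\mathbf\Pi$, which may depend on $u$ and $\cI$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} gives 1)$\iff$2). Each $A=H_1'(u)$ is causal with $\|A\|\le g$. We first show that the requirement on $\cI$ in 3) is equivalent to
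\begin{equation}\label{eq:piece}
\varphi(z(x,E_\cI Ax))\le-\epsilon\quad\text{for all }0\ne x\in\Lt(\cI).
\end{equation}
Only the passage from \eqref{eq:piece} to a multiplier for $\cS^\cap$ needs proof. Two real quadratic forms map the unit sphere of $\mathbb R^3$ onto a convex set \cite{Brick}. Applying this to three-dimensional subspaces shows that
$$\{(\langle x,Ax\rangle,\|E_\cI Ax\|^2)\mid x\in\Lt(\cI),\ \|x\|=1\}$$
is convex. The form $\sigma_\Pi$ is affine in this pair and in $\Pi$. The minimax theorem, applied to the closure of this set and $\conv\mathbf\Pi$, gives the multiplier.

3)$\implies$1). By \eqref{eq:phi}, there is $c_0\in(0,1]$ such that $|1+z\zeta|\ge c_0$ whenever $|z|\le g$, $\varphi(z)\le-\epsilon$ and $\zeta\in\cS$. Let $K\in\HS(\cS)$ be linear. Fix $u$, and let $\cI$ be an interval of its partition. For $x\in\Lt(\cI)$ and $y=E_\cI Ax$, causality gives $E_\cI KAx=E_\cI Ky$. If $y\ne0$, then $z(y,E_\cI Ky)\in\cS$, by Lemma~\ref{lem:hard} or, for unbounded $\cI$, by definition. Thus \eqref{eq:z3} gives
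$$\|x+E_\cI KAx\|\ge c_0\|x\|,$$
which is trivially true for $y=0$.

Now let $x\in\Lt$ be arbitrary and put $w=x+KAx$. If $t$ is the left endpoint of $\cI$, the last inequality and causality give
$$c_0\|E_\cI x\|\le\|w\|+g\|K\|\|x\|_t.$$
Induction over the intervals yields $\|x\|\le\gamma\|w\|$, where $\gamma$ depends only on $N,c_0,g$ and $\cS$. The same bound holds for $\tau K$, $\tau\in[0,1]$. Lemma~\ref{lem:hom}b), applied to $I+\tau KH_1$, proves uniform robust stability against linear uncertainties. Theorem~\ref{th:main} then gives 1).

1)$\implies$3). Differentiating the closed-loop bound gives $\|x\|\le\gamma\|x+\tau KAx\|$ for all linear $K\in\HS(\cS)$, all $\tau\in[0,1]$ and all $A$ in
$$\mathcal D=\{H_1'(u)\mid u\in\Lt\}.$$
By Lemma~\ref{lem:hom}b) and Theorem~\ref{th:main}, $\PSRG(\mathcal D)$ is separated from $\cS$. By \eqref{eq:phi} and Lemma~\ref{lem:comp}, there are $\epsilon>0$ and $N_0$ such that no $A\in\mathcal D$ has a chain of length $N_0$ in $\{\varphi\ge-\epsilon\}$.

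Fix $A$, and call an open interval \emph{bad} if \eqref{eq:piece} fails on it. Truncating a violating signal slightly at both ends shows that every bad interval contains the closure of a bounded bad interval.

There cannot be $N_0$ disjoint bad intervals. Otherwise, take them bounded and in increasing order, with violating signals $x_k$. For large $\lambda$, the inputs $\sum_k\lambda^kx_k$ and $0$, together with the right endpoints, form a chain. As $\lambda\to\infty$, its $k$th point tends to $z(x_k,E_{\cI_k}Ax_k)$, where $\varphi>-\epsilon$. This contradicts the choice of $N_0$.

Put $t_0=0$. While $t_k<\infty$, define
$$t_{k+1}=\inf\{b\mid(a,b)\text{ is bad for some }a\ge t_k\},$$
with $\inf\emptyset=\infty$. Then $t_{k+1}>t_k$, since otherwise infinitely many disjoint bad intervals would accumulate at $t_k$. The interval $(t_k,t_{k+1})$ is not bad, since it would then contain a bad interval with a smaller right endpoint. If $t_{k+1}<\infty$, then $(t_k,t_{k+2})$ contains a bad interval. The construction therefore reaches $\infty$ in at most $2N_0$ steps, which proves 3).
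\end{proof}

\subsection{Systems with Fading Memory}
The ordinary SRG and a single multiplier suffice if the nominal system can repeat its behaviour, in the sense that
\begin{equation}\label{eq:fm}
\lim_{T\to\infty}\|H_1(u+S_Tv)-H_1u-S_TH_1v\|=0
\end{equation}
for all $u,v\in\Lt$. This holds for bounded LTI systems. It also holds for time-invariant static Lipschitz nonlinearities vanishing at $0$, as one sees by approximating $u$ with compactly supported signals. In $\mathcal B_\Delta$ it is preserved by sums and cascades. The shifting argument below is that of Megretski and Treil \cite{MT}.

\begin{corollary}\label{cor:fm}
Let $H_1\in\mathcal B_\Delta$ satisfy \eqref{eq:fm}, and let $\cS$ be admissible and star-shaped. Then $H_1$ is uniformly robustly stable against $\HS(\cS)$ if and only if $\SRG(H_1)$ is separated from $\cS$. For $\cS=\cS^\cap\ne\{0\}$, this holds if and only if there are $\Pi\in\conv\mathbf\Pi$ and $\epsilon>0$ such that $\sigma_\Pi(\Delta u,\Delta y)\le-\epsilon\|\Delta u\|^2$ for all increments of $H_1$.
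\end{corollary}

\begin{proof}
Associate with an increment the triple $(\|\Delta u\|^2,\langle\Delta u,\Delta y\rangle,\|\Delta y\|^2)$. Given input pairs $(u_1^l,u_2^l)$, $1\le l\le m$, form the inputs $\sum_lS_{t_l}u_i^l$. Choose $t_1<\dots<t_{m+1}$ successively, with large gaps. By \eqref{eq:fm}, the triple truncated at $t_{l+1}$ can be made arbitrarily close to the sum of the first $l$ given triples, for all $l$ at once. The untruncated triple is then close to the sum of all of them.

Taking identical pairs and $l=5^k$ shows that $\SRG(H_1)\subseteq\PSRG(H_1)$. Necessity of separation follows from Theorem~\ref{th:main}. Sufficiency follows from \eqref{eq:z3} and Lemma~\ref{lem:hom}b), applied to $I+\tau H_2H_1$.

Taking copies of two pairs in arbitrary proportions shows that the closure of $\{(\re z,|z|^2)\mid z\in\SRG(H_1)\}$ is convex. The last assertion follows from \eqref{eq:phi} and the minimax theorem.
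\end{proof}

In particular, the conjunctive counterpart of \cite[Theorem~7]{ECK}, which was expected there to fail in general, holds for the finite families \eqref{eq:Pi} with $\cS^\cap\ne\{0\}$.

\subsection{Examples}
We take $n=1$. The first example shows that time invariance cannot replace \eqref{eq:fm}.

\begin{example}\normalfont
Let $H_1$ be given, with zero initial state, by
$$\dot\xi=-\xi+u,\quad\dot\mu=\sin^2\xi,\quad y=e^{-\mu}\sin^2\xi.$$
Let $\tilde\xi$ be the response of $1/(s+1)$ to $x$. By dominated convergence, $H_1$ is differentiable and
$$H_1'(u)x=e^{-\mu}\sin(2\xi)\,\tilde\xi-e^{-\mu}\dot\mu\int_0^t\sin(2\xi)\,\tilde\xi\,dt'.$$
We have $\sin^2(2\xi)\le4\dot\mu$ and $\dot\mu\le1$, and $x\mapsto\tilde\xi$ is a contraction. The squared Hilbert--Schmidt norms of the two terms are therefore at most
$$2\int_0^\infty e^{-2\mu}\dot\mu\,dt\le1,\qquad4\int_0^\infty\mu e^{-2\mu}\dot\mu\,dt\le1.$$
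Thus every $A=H_1'(u)$ has Hilbert--Schmidt norm at most $2$, and $H_1\in\mathcal B_\Delta$. For any $N$ we can cut the time axis into $N$ intervals on which $E_\cI A$ has Hilbert--Schmidt norm at most $2/\sqrt N$. By Theorem~\ref{th:iqc}, $H_1$ is uniformly robustly stable against the disk $\{|\zeta|\le r\}$ for \emph{every} $r$. In contrast, SRG separation fails for $r\ge1/\|H_1\|_\Delta$. \hfill$\Box$
\end{example}

For the remaining examples, fix $\alpha\in(0,1]$ and let
$$\cS_\alpha=\{\zeta\mid|\re\zeta|+\alpha^2|\zeta|^2\le1\}.$$
This is the conjunctive region of two matrices $\Pi_\pm$ of the form \eqref{eq:Pi}, with
$$\alpha^2\varphi_{\Pi_\pm}(z)=|z\mp\tfrac12|^2-\tfrac14-\alpha^2.$$
Every $\Pi\in\conv\{\Pi_+,\Pi_-\}$ satisfies
\begin{equation}\label{eq:no}
\varphi_\Pi(1)+\varphi_\Pi(-1)=2(\alpha^{-2}-1)\ge0.
\end{equation}

\begin{example}\normalfont
Let $(H_1u)(t)=u(t)$ for $t\le1$ and $(H_1u)(t)=-u(t)$ for $t>1$. Then $\SRG(H_1)$ is the unit circle. A chain point equals $1$ if $T_k\le1$. Otherwise it has modulus $1$ and real part $2\|\Delta u\|_1^2/\|\Delta u\|_{T_k}^2-1$. Hence $\PSRG(H_1)=\{-1,1\}$.

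By Theorem~\ref{th:main}, $\lambda H_1$ is uniformly robustly stable against $\HS(\cS_\alpha)$ for $0<\lambda\le1$. SRG separation requires $\lambda<\alpha$, since $j/\lambda\in\cS_\alpha$ otherwise. It is thus conservative by a factor of at least $1/\alpha$. For $\lambda=1$, condition \eqref{eq:iqc} holds with $\Pi_+$ before time $1$ and $\Pi_-$ afterwards. By \eqref{eq:no}, the multiplier has to switch. \hfill$\Box$
\end{example}

\begin{example}\normalfont
Choose $\delta>0$ with $(\frac12+4\delta)^2<\frac14+\alpha^2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|s\chi'(s)|\le\delta$. A slowly varying function of $\log s$ has these properties. Let $b$ be the indicator of $[0,1]$, and put $e_\pm(t)=\|u\mp b\|_t^2$. Define $H_1u=0$ on $[0,1]$ and
$$(H_1u)(t)=\big(\chi(e_+(t))-\chi(e_-(t))\big)u(t),\quad t>1.$$
This causal map is differentiable, because $u\mapsto e_\pm$ is smooth into the bounded functions.

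Since $e_+(1)+e_-(1)\ge2$, one of the two terms vanishes at $u$ together with its derivative. If, say, $e_-(1)\ge1$, then for $t>1$
$$H_1'(u)x=\chi(e_+)x+2\chi'(e_+)(u-b)\int_0^t(u-b)x\,dt'.$$
Hardy's inequality in the variable $e_+$ bounds the norm of the second term by $4\delta\|x\|$. Thus, for every $u$, we have $\|H_1'(u)\mp\frac12I\|\le\frac12+4\delta$ for one choice of sign. Hence $H_1\in\mathcal B_\Delta$, and \eqref{eq:iqc} holds on $[0,\infty)$ with $\Pi_+$ or $\Pi_-$, according to $u$.

Here even $\SRG(H_1)$ is separated from $\cS_\alpha$. Indeed, \eqref{eq:z2}, \eqref{eq:z3} and \eqref{eq:phi} give $c_0>0$ such that $\|x+\tau\zeta_JH_1'(u)x\|\ge c_0\|x\|$ for all $u,x$, all $\zeta\in\cS_\alpha$, all $\tau\in[0,1]$ and all complex structures $J$. Lemma~\ref{lem:hom}b) with $\cT=\emptyset$ yields $\|\Delta u+\zeta_J\Delta y\|\ge c_0\|\Delta u\|$. For $z=z(\Delta u,\Delta y)$, choosing $J$ with $\Delta y=z_J\Delta u$ gives $|1+z\zeta|\ge c_0$.

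However, small increments at $u=\pm b$ that are supported after time $1$ satisfy $\Delta y=\pm\Delta u$. By \eqref{eq:no}, no fixed multiplier gives a strict incremental IQC, and no common choice of intervals and multipliers satisfies \eqref{eq:iqc} at both inputs. The equivalence in \cite[Theorem~5.B]{ECK} therefore does not extend to all of $\mathcal B_\Delta$. \hfill$\Box$
\end{example}

\section{Conclusions}\label{sec:end}
For admissible regions and under (W), the persistent SRG decides uniform robust incremental stability of every causal, incrementally bounded, continuous-time nominal system. For differentiable systems and the disk families \eqref{eq:Pi} with a nondegenerate region, the same property is characterized by IQCs on the linearizations over a bounded number of intervals. The results concern bounded regions and a gain that is uniform over the uncertainty class, and the uncertainties constructed are time-varying. Unbounded regions, the existence of a single destabilizing uncertainty, and the frequency-wise realizability conjecture of \cite{ECK} are not addressed.

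\end{document}
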